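# Rate-Optimal Wasserstein Ambiguity Sets for CVaR Portfolio Optimization Under Hidden Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A regime-switching ambiguity set should contain next period's return distribution. Pun, Wang, and Yan (2023) proved such a guarantee for observed regimes and left the hidden Markov case open. ***Methodology/Results:*** We consider $I\ge3$ assets, a finite-valued signal, and a stationary hidden chain on $K$ regimes. We assume a known positive lower bound on the transition probabilities and a known bound on a conditional return moment of order above two. From one sufficiently long trajectory of length $N$, we construct a Wasserstein ball that contains, with probability $1-\delta$, the law of the next return given the signals. The model need not be identifiable. For fixed $\delta$ and model constants, the radius is of order $\hat N^{-1/I}+o(N^{-1/I})$, where $\hat N$ is a computable effective sample size, typically at least of order $N/K$. A lower bound matches the leading term when $K\ge4$, there are at least $K$ signal values, and the transition bound is at most $1/(4K)$. In that case, for fixed $\delta\le1/16$ and large $N$, the best nonrandom radius has order $(K/(\delta N))^{1/I}$. ***Managerial implications:*** Reweighting historical returns gives a valid risk certificate. Sorting them by decoded regime can leave an error that more data do not remove.

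**Keywords:** hidden Markov model • regime-switching ambiguity • Wasserstein distance • portfolio selection

## 1. Introduction

Return distributions change with market conditions, and investors learn about those conditions through imperfect signals. A portfolio model must therefore allow for uncertainty about the regime as well as about the returns within it.

Pun, Wang, and Yan (2023), henceforth PWY, place a Wasserstein ball around the empirical distribution of each regime and mix the balls with estimated transition probabilities. Their main statistical result (their Theorem 2) shows that radii of leading order $(\log(K/\delta)/N_k)^{1/I}$ cover the true distribution, where $N_k$ counts the visits to regime $k$. It requires light tails and correctly observed regimes. Their best-performing portfolios, however, infer the regimes with a hidden Markov model (HMM), and they pose the concentration analysis of that approach as an open problem.

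We address this problem for $I\ge3$ assets, finite-valued signals, and positive transition probabilities, and make three contributions.

First, we show that the decoded-regime construction can fail. Even with the true HMM parameters, its center can stay a fixed distance from the true distribution (Proposition 1).

Second, we construct a set that has coverage under hidden regimes (Theorem 1). Its radius keeps the exponent $1/I$, and its leading term contains no logarithm, no confidence level, and no mixing constant. We need no rank or separation condition, and a moment of order above two replaces light tails.

Finally, we show that the leading term is minimax optimal in $N$ and $K$, including the upper tail of its distribution, provided $K\ge4$, there are at least $K$ signal values, and the transition bound is at most $1/(4K)$ (Theorem 2).

Section 2 reviews related work, Section 3 sets up the model, Section 4 gives the algorithms and guarantees, and Section 5 concludes. Longer proofs are in the appendices.

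We write $[K]=\{1,\dots,K\}$ and $\delta_r$ for a point mass. For $m\in[1,\infty]$, $W_m$ is the type-1 Wasserstein distance with $\ell_m$ cost, and $m^*$ is the conjugate exponent. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. A scalar added to a matrix stands for that multiple of the identity.

## 2. Related Works

### 2.1. Distributionally Robust Optimization

For independent data, coverage at rate $N^{-1/I}$ follows from Fournier and Guillin (2015); see Esfahani and Kuhn (2018). The rate is optimal (Singh and Póczos 2018). Smaller radii suffice if one certifies only a class of losses (Gao 2023). As in PWY, our goal is to cover the distribution itself.

### 2.2. Optimization Under Time-Varying Uncertainty

Li et al. (2021) treat observed Markov chains. Fang et al. (2026) give loss-targeted guarantees for the invariant law of Markovian data. Keehan et al. (2025) use weighted empirical distributions to handle drift. Our target is a conditional law driven by an unobserved chain, so the weights themselves have to be learned.

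### 2.3. Regime-Switching Models

De Castro et al. (2017) estimate the filter of a nonparametric HMM with positive transitions. They assume a full-rank transition matrix and linearly independent emission densities. Parameter estimation deteriorates as such conditions degenerate (Abraham et al. 2023). Han et al. (2024) avoid identifiability and mixing by predicting in Kullback–Leibler loss, for finite alphabets or emission classes of controlled redundancy. For returns rounded to a grid of mesh $h$, their bound balances $h$ against roughly $(h^{-I}/N)^{1/2}$, which gives the slower exponent $1/(I+2)$.

Our proofs borrow several ideas: multiscale transport bounds (Fournier and Guillin 2015), filter forgetting (Cappé et al. 2005), U-statistic estimates of squared bias (Robins and van der Vaart 2006), the flattening of heavy cells in distribution testing (Diakonikolas and Kane 2016), and min-max selection by medians (Lecué and Lerasle 2020). The new step is to use them to select a filter whose bias is below the error of estimating the return laws.

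## 3. Distributionally Robust Portfolio Optimization with Hidden Regimes

### 3.1. Preliminaries

At time $t$ there is a hidden regime $s_t\in[K]$, a signal $o_t\in[L]$, and a return $r_t\in\mathbb R^I$. We observe $(o_t,r_t)_{t\in[N]}$.

**Assumption 1** (Hidden Markov Chain). *The regimes form a stationary Markov chain with transition probabilities $a_{jk}\ge\varepsilon>0$. Given the regimes, the pairs $(o_t,r_t)$ are independent, and the law of $(o_t,r_t)$ is a fixed function of $s_t$.*

The signal may depend on the same period's return, as it does in PWY. Positivity of the transitions corresponds to their Assumption 2. Let $\mathbb P_k$ be the law of $r_t$ given $s_t=k$, and $\mathbb P_{kl}$ its law given $(s_t,o_t)=(k,l)$.

**Assumption 2** (Moment). *For some $q>2$, $\int\|r\|_\infty^q\,d\mathbb P_{kl}\le\sigma^q$ for every pair $(k,l)$ of positive probability.*

The constants $K,L,\varepsilon,q,\sigma$ are known. The distribution to be covered is that of the next return given the signals:
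$$\mathbb P^*=\sum_{k\in[K]}\Pr(s_{N+1}=k\mid o_1,\dots,o_N)\,\mathbb P_k .$$
When $o_t=s_t$, this is the target of PWY's Theorem 2.

### 3.2. Ambiguity Sets Built from Decoded Regimes

PWY's Algorithm 3 computes the most likely (Viterbi) path $\hat s$ from the signals. It forms the empirical law $\hat{\mathbb P}_k$ of the returns with $\hat s_t=k$ and sets $w_k=a_{\hat s_N k}$. By their Proposition 1, the resulting set lies in the ball of radius $\sum_kw_k\theta_k$ around $\sum_kw_k\hat{\mathbb P}_k$. The next result shows that this radius cannot tend to zero. It is related to the known bias of Viterbi training (Lember and Koloydenko 2008).

**Proposition 1.** *Let $K=L=2$, $a_{11}=a_{22}=2/3$, and $\Pr(o_t=s_t\mid s_t)=9/10$. Let signals and returns be independent given the regimes. If Algorithm 3 of PWY uses the true parameters, then almost surely*
$$\liminf_{N\to\infty}W_m\Big(\sum_kw_k\hat{\mathbb P}_k,\ \mathbb P^*\Big)\ge\frac{W_m(\mathbb P_1,\mathbb P_2)}{100}.$$

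*Proof.* Changing one entry of a path to agree with its signal multiplies the likelihood by at least $9/4$. Hence $\hat s_t=o_t$ for all $t$. By the ergodic theorem, $\hat{\mathbb P}_k\to0.9\,\mathbb P_k+0.1\,\mathbb P_{3-k}$ in $W_m$. The center thus asymptotically gives $\mathbb P_{o_N}$ the weight $1.9/3$.

The true weight is $(1+f_N)/3$, where $f_N=\Pr(s_N=o_N\mid o_1,\dots,o_N)$. We have $f_N=9y/(1+8y)$, where $y=(1+f_{N-1})/3$ if $o_N=o_{N-1}$ and $y=(2-f_{N-1})/3$ otherwise. Since $y\ge1/3$, we always have $f_N\ge9/11$. Substituting this bound for $f_{N-1}$ gives $f_N\ge180/193$ in the first case and $f_N\le117/137$ in the second. So the two weights differ by more than $1/100$. By Kantorovich duality, the distance between two mixtures of $\mathbb P_1$ and $\mathbb P_2$ is their weight difference times $W_m(\mathbb P_1,\mathbb P_2)$. ∎

### 3.3. Reformulation

We use a ball $\mathcal U=\{\mathbb P:W_m(\mathbb P,\hat{\mathbb P})\le\hat\theta\}$ whose center has at most $N$ atoms. For the loss $-x^\top r$, a level $\eta\in(0,1)$, and a nonempty compact polyhedron $\mathcal X$ of portfolios, we solve
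$$\min_{x\in\mathcal X}\ \mathrm{CVaR}^{\hat{\mathbb P}}_\eta(x)+\frac{\hat\theta\,\|x\|_{m^*}}{1-\eta}.\tag{1}$$
This is PWY's program (12), with the atoms of $\hat{\mathbb P}$ as scenarios. It is a linear program for $m=1$ and a second-order cone program for $m=2$.

## 4. Data-Driven Approach: Algorithms and Theoretical Analysis

### 4.1. Algorithms

We describe the procedure for $\sigma=1$. In general, divide the returns by $\sigma$ and scale the center back at the end.

**4.1.1. Candidate Filters.** Let $\tau=\lceil\varepsilon^{-1}\log(2N/\varepsilon)\rceil$, and let $h_t=(o_{t-\tau},\dots,o_{t-1})$ be the window of signals before time $t$.

Consider all HMMs with $K$ regimes and $L$ signals whose initial, transition, and emission probabilities are multiples of $1/(12N^2)$. Each defines a filter $p$, which maps a window to the conditional law of the next regime. On windows of probability zero, we take this law to be uniform. Let $\mathcal D$ be the set of these filters.

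Let $B$ be the least odd integer that is at least $3\log(|\mathcal D|N/\delta)$, and set
$$u=\lfloor N/(10\tau)\rfloor,\quad n=2\tau u,\quad b=\lfloor u/B\rfloor,\quad \rho=24\log(400K),\quad \lambda=\rho/b .$$

**4.1.2. Quantization.** Let $\psi(x)=\operatorname{sgn}(x)\{1-(1+|x|)^{1-q/2}\}$. For $j\ge0$, define $Q_j$ coordinatewise: apply $\psi$, round toward zero to a multiple of $2^{-j}$, and apply $\psi^{-1}$. Then $Q_0=0$ and $Q_iQ_j=Q_{\min(i,j)}$. The range $\mathcal Z_j$ of $Q_j$ has at most $2^{(j+1)I}$ points.

Let $J(y)$ be the largest integer $j\ge1$ with $2^{(j+1)I}\le y$, or $0$ if there is none. Then $2^{-J(y)}\le4y^{-1/I}$. Put $J=J(N)$ and
$$\omega(r)=\frac{2(1+\|r\|_\infty)^{q/2}}{q-2},\qquad \kappa=\frac{2^{1+q/2}}{q-2},\qquad \omega_j=\min\{\omega,8^{(J-j)/2}\}.$$
For a signed measure $\nu$ and $0\le i\le J$, define the seminorm
$$\|\nu\|_{(i)}=\sum_{j=1}^{i}2^{1-j}\sum_{z\in\mathcal Z_j}\omega_j(z)\,|\nu(Q_j=z)| .$$

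**Algorithm 1** (Filter Selection)

1. For $j\in[J]$ and $z\in\mathcal Z_j$, let $v_j(z)=\lambda+u^{-1}\#\{i\in[u]:Q_jr_{2\tau i}=z\}$. Let $\phi(r)$ be the vector with entries $2^{-j}v_j(z)^{-1/2}\,\mathbb I\{Q_jr=z\}$.
2. From the times $2\tau i$ with $u<i\le2u$, form $B$ disjoint blocks of $b$ times. For each block and each $p\in\mathcal D$, let $Y$ have rows $p(h_t)^\top$, and compute
$$\Pi=Y(Y^\top Y+\rho)^{-1}Y^\top,\qquad U_p=\sum_{t\ne t'}\Pi_{tt'}\langle\phi(r_t),\phi(r_{t'})\rangle .$$
3. Let $\operatorname{med}(p,\tilde p)$ be the median of $U_p-U_{\tilde p}$ over the blocks.

**Output:** a filter $\hat p\in\arg\min_{p\in\mathcal D}\max_{\tilde p\in\mathcal D}\operatorname{med}(\tilde p,p)$.

**Algorithm 2** (Center and Effective Sample Size)

1. Let $\mathcal T=\{t:2\tau(2u+1)\le t<2\tau(3u+1)\}$, which has $n$ elements. Put $y_t=\hat p(h_t)$, $y=\hat p(h_{N+1})$, and
$$V=\sum_{t\in\mathcal T}y_ty_t^\top+n\lambda,\qquad \alpha_t=y^\top V^{-1}y_t,\qquad \ell=y^\top V^{-1}y .$$
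2. Set $\hat N=\min\{N,1/\ell\}$, $\hat J=J(\hat N)$, and $\tilde{\mathbb P}=\sum_{t\in\mathcal T}\alpha_t\delta_{r_t}$. This measure may be signed.
3. Let $\hat{\mathbb P}$ minimize $\|\mu-\tilde{\mathbb P}\|_{(\hat J)}$ over probability measures $\mu$ on $\mathcal Z_{\hat J}$ with $\int\omega^2d\mu\le\kappa^2$. This is a linear program.

**Output:** $\hat{\mathbb P}$ and $\hat N$.

The number $\hat N$ plays the role of a regime count. If $\hat p$ were the indicator vector of an observed last regime, then $1/\ell$ would equal $n\lambda$ plus the number of times in $\mathcal T$ that follow a visit to the current regime.

### 4.2. Theoretical Analysis

Define
$$\Lambda=\frac{K(K+L)}{\varepsilon}\log^3\frac N\delta,\qquad \Delta=\frac{K\Lambda\log N}{\sqrt{\varepsilon\delta}}\;N^{-\min\{1/2,\ 1/4+1/I\}} .$$
For $I\ge3$ and fixed $K,L,\varepsilon,\delta$, we have $\Delta=o(N^{-1/I})$.

**Theorem 1** (Coverage Under Hidden Regimes). *There are an absolute constant $C_0$ and a constant $C_q$, depending only on $q$, with the following property. Suppose that Assumptions 1 and 2 hold, $I\ge3$, $\delta\in(0,1/2]$, and $N\ge C_0\Lambda$. Then:*

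*(i) With probability at least $1-\delta$,*
$$W_m(\hat{\mathbb P},\mathbb P^*)\le\hat\theta:=C_q\,\sigma I^{1/m}\big(\hat N^{-1/I}+\Delta\big).$$

*(ii) For every $\gamma\in[\delta,1]$, $\Pr\{\hat N<\gamma N/(50K)\}\le\gamma$.*

The proof is in Appendix B, and its idea is as follows. For a fixed filter, Algorithm 2 is a ridge regression of $\delta_{r_t}$ on $K$ features. Its sampling error is of order $\hat N^{-1/I}$, and its bias depends on the filter. Comparing filters by their prediction error would mix the bias with a sampling error that is just as large as the radius we want. The statistic $U_p$ drops the diagonal terms and so isolates the bias, which it resolves well below $N^{-1/I}$. The dependence in the data and the search over $\mathcal D$ then affect only $\Delta$.

**Remark 1.** Theorem 1 includes observed regimes, and its radius involves no unknown distances $W_m(\mathbb P_j,\mathbb P_k)$. Its remainder $\Delta$ is polynomial in $1/\delta$, however. With observed regimes, light tails, and very small $\delta$, PWY's bound can therefore be smaller.

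**Remark 2.** The target conditions on the signals, as does the decoding in PWY's Algorithm 3. Our procedure reads no return after time $N-\tau$. By the proof of Lemma 1(b), conditioning also on the returns it reads changes $\mathbb P^*$ by at most $1/N$ in total variation. We make no claim about the law given the most recent returns as well.

**4.2.1. Data-Independent Radius and Optimality.** Taking $\gamma=\delta$ in Theorem 1 gives a nonrandom radius.

**Corollary 1.** *Under the conditions of Theorem 1, with probability at least $1-2\delta$,*
$$W_m(\hat{\mathbb P},\mathbb P^*)\le4C_q\,\sigma I^{1/m}\big\{(K/(\delta N))^{1/I}+\Delta\big\}.$$

**Theorem 2** (Lower Bound). *Let $I\ge3$, $K\ge4$, $L\ge K$, and $\varepsilon\le1/(4K)$. Let $(\hat{\mathbb P},\hat\theta)$ be any data-driven center and radius such that $\Pr\{W_m(\hat{\mathbb P},\mathbb P^*)\le\hat\theta\}\ge1-\delta$ in every market satisfying Assumptions 1 and 2. Then, for each $\gamma\in[16\delta,1]$ with $\gamma N\ge K$, some such market has*
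$$\Pr\Big\{\hat\theta\ge\frac{\sigma I^{1/m}}{160}\Big(\frac K{\gamma N}\Big)^{1/I}\Big\}\ge\frac\gamma8 .$$

The proof is in Appendix C. Theorem 2 matches the tail bound of Theorem 1(ii) up to constants.

Now take $\gamma=16\delta$ and compare with Corollary 1 at level $\delta/2$. In the range of Theorem 2, for fixed $\delta\le1/16$ and all large $N$, the smallest valid nonrandom radius equals $\sigma I^{1/m}(K/(\delta N))^{1/I}$ up to factors depending only on $q$.

With observed regimes, PWY's Proposition 3 needs only logarithmic dependence on $1/\delta$. The polynomial dependence here comes from rare informative signals. The chains in our lower bound mix quickly and have no rare regime.

**4.2.2. Performance of the Obtained Portfolio.** The analogue of PWY's Theorem 3 follows.

**Corollary 2.** *Let $\hat x$ solve (1), and let $x^*$ minimize $\mathrm{CVaR}^{\mathbb P^*}_\eta$ over $\mathcal X$. Under the conditions of Theorem 1, with probability at least $1-\delta$, the optimal value of (1) is at least $\mathrm{CVaR}^{\mathbb P^*}_\eta(\hat x)$, and*
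$$\mathrm{CVaR}^{\mathbb P^*}_\eta(\hat x)-\mathrm{CVaR}^{\mathbb P^*}_\eta(x^*)\le\frac{2\hat\theta\|x^*\|_{m^*}}{1-\eta}.$$

*Proof.* We have $\mathrm{CVaR}^{\mathbb P}_\eta(x)=\min_v\{v+(1-\eta)^{-1}\mathbb E^{\mathbb P}(-x^\top r-v)^+\}$, and the integrand is $\|x\|_{m^*}$-Lipschitz in $r$. On the coverage event, the CVaR values under $\hat{\mathbb P}$ and $\mathbb P^*$ therefore differ by at most $\hat\theta\|x\|_{m^*}/(1-\eta)$. Apply this at $\hat x$ and at $x^*$, and use the optimality of $\hat x$ in (1). ∎

## 5. Conclusions

Under Assumptions 1 and 2 with $I\ge3$, hiding the regimes does not change the rate $N^{-1/I}$ at which a valid ambiguity set can shrink. It does change how the set should be built and, in the range of Theorem 2, how a nonrandom radius depends on the confidence level.

The guarantee is statistical. Algorithm 1 searches $N^{O(K(K+L))}$ filters, which is polynomial only for fixed $K$ and $L$, and we have not optimized the constants or run experiments. A faster search and the optimal form of $\Delta$ remain open.

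## Appendix A. Auxiliary Lemmas

In Appendices A and B, the conditions of Theorem 1 hold with $\sigma=1$, and $C$ denotes constants depending only on $q$.

For $C_0$ large, $N$ exceeds any given absolute constant, and $K,L,1/\varepsilon\le N$. Since $\log|\mathcal D|\le(K+K^2+KL)\log(12N^2+1)$, the product $\tau B\rho$ is at most an absolute multiple of $\Lambda$. Enlarging $C_0$ if needed, we obtain
$$\tau(K+L)\le N,\quad KL\tau\le C\Lambda,\quad n\ge N/10,\quad \lambda\le\min\{1,C\Lambda/N\},\quad e^{-u\lambda/24}\le e^{-B}\le(\delta/N)^3.\tag{2}$$
Let $p^*(h)$ be the true law of $s_t$ given $h_t=h$. Then $\mathbb G(h)=\sum_kp^*_k(h)\mathbb P_k$ is the law of $r_t$ given $h_t=h$.

**Lemma 1.** *(a) Take at most $N$ time intervals, each starting at least $\tau$ steps after the previous one ends. The joint law of the process $(s_t,o_t,r_t)$ on them is at most twice the product of its laws on the separate intervals.*

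*(b) $\|\Pr(s_{N+1}=\cdot\mid o_1,\dots,o_N)-p^*(h_{N+1})\|_1\le1/N$.*

*(c) Some $p^\circ\in\mathcal D$ satisfies $\mathbb E\|p^\circ(h_t)-p^*(h_t)\|_1^2\le1/N$.*

*Proof.* (a) Let $A=(a_{jk})$. Its stationary law satisfies $\pi_k\ge\varepsilon$. For $g\ge\tau$, Doeblin's bound gives $|(A^g)_{jk}-\pi_k|\le(1-\varepsilon)^\tau\le\varepsilon/(2N)$. The density of the joint law with respect to the product law has one factor $(A^g)_{jk}/\pi_k$ per gap. It is thus at most $(1+1/(2N))^N<2$.

(b) Given $h_{N+1}$, the regimes $s_{N-\tau},\dots,s_{N+1}$ form an inhomogeneous Markov chain. Its transition probabilities are
$$\frac{a_{jk}\beta_k}{\sum_ia_{ji}\beta_i}\ge\varepsilon\frac{\beta_k}{\sum_i\beta_i},$$
where $\beta_k$ is the likelihood of the remaining signals given that the next regime is $k$. Each step therefore contracts total variation by the factor $1-\varepsilon$. Conditioning on data up to time $N-\tau$ changes only the initial law of this chain. Finally, $2(1-\varepsilon)^\tau\le1/N$.

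(c) Round the stationary law and each row of the true transition and emission matrices to the grid, with $\ell_1$ error at most $(K+L)/(12N^2)$. The law $\mu$ of $(h_t,s_t)$ is generated in $2\tau+1$ steps. Its rounded version $\mu^\circ$ thus satisfies $\|\mu-\mu^\circ\|_1\le3\tau(K+L)/(12N^2)\le1/(4N)$. The triangle inequality gives $\mathbb E\|p^\circ(h_t)-p^*(h_t)\|_1\le2\|\mu-\mu^\circ\|_1$. The claim follows because $\|p^\circ(h)-p^*(h)\|_1\le2$. ∎

**Lemma 2.** *Every $\mathbb P_{kl}$ satisfies $\int\omega^2d\mathbb P_{kl}\le\kappa^2$, and $\|\delta_r\|_{(J)}\le2\omega(r)$. If $\mu,\nu$ are probability measures with $\int\omega^2d\mu\le\kappa^2$ and $\int\omega^2d\nu\le\kappa^2$, then for $0\le i\le J$,*
$$W_\infty(\mu,\nu)\le\|\mu-\nu\|_{(i)}+C2^{-i}.$$

*Proof.* The first claim is Minkowski's inequality. The second follows from $\omega(Q_jr)\le\omega(r)$.

Since $\psi'$ decreases in $|x|$, we have $\|r-Q_jr\|_\infty\le2^{-j}\omega(r)$. For a 1-Lipschitz function $f$, write
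$$f(r)=f(0)+\sum_{j=1}^if_j(Q_jr)+\{f(r)-f(Q_ir)\},\qquad f_j(z)=f(z)-f(Q_{j-1}z).$$
The term in braces contributes at most $2\kappa2^{-i}$ to $\int f\,d(\mu-\nu)$. Also,
$$|f_j|\le2^{1-j}\omega\le2^{1-j}\big(\omega_j+8^{-(J-j)/2}\omega^2\big).$$
So the sum contributes at most $\|\mu-\nu\|_{(i)}+4\kappa^2\sum_{j\le J}2^{-j}8^{-(J-j)/2}$, and the last term is at most $C2^{-J}$. Kantorovich duality completes the proof. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_a\in\mathbb R^d$ be i.i.d. with $\|\xi_i\|^2\le2$. Let $\Sigma$ and $\hat\Sigma$ be their true and empirical second-moment matrices. With probability at least $1-2de^{-a\lambda/24}$,*
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq2(\Sigma+\lambda).$$

*Proof.* We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. An average of $a$ independent positive semidefinite $d\times d$ matrices, each with mean the identity and operator norm at most $R$, has spectrum in $[1/2,2]$ except with probability $2de^{-a/(8R)}$. Apply it to $(\Sigma+\lambda)^{-1/2}(\xi_i\xi_i^\top+\lambda)(\Sigma+\lambda)^{-1/2}$ with $R=3/\lambda$. ∎

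## Appendix B. Proof of Theorem 1

The algorithms read the data only on the following intervals:

- the $2u$ intervals $[2\tau i-\tau,2\tau i]$ for $i\in[2u]$;
- the interval $[4\tau u+\tau,\ 6\tau u+2\tau-1]$, used in the regression;
- the interval $[N+1-\tau,N]$, which carries $h:=h_{N+1}$.

These satisfy the spacing condition of Lemma 1(a). **In Steps 1–3 we work under the product law, in which these intervals are independent.** Step 4 returns to the true law.

**Step 1: the feature map.** Let $\bar{\mathbb P}=\sum_k\pi_k\mathbb P_k$, and let $\mathcal E_1$ be the event that
$$\tfrac12\{\bar{\mathbb P}(Q_j=z)+\lambda\}\le v_j(z)\le2\{\bar{\mathbb P}(Q_j=z)+\lambda\}\quad\text{for all }j\in[J],\ z\in\mathcal Z_j .$$
There are at most $2N$ pairs $(j,z)$. Lemma 3 with $d=1$ and (2) give $\Pr(\mathcal E_1^c)\le4\delta/N^2$. Fix $\phi$ on $\mathcal E_1$.

Because $I\ge3$, we have $|\mathcal Z_j|\,8^{J-j}\le2^{(J+1)I}\le N$. Hence
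$$\sum_{j,z}\omega_j(z)^2v_j(z)\le2J(\kappa^2+\lambda N)\le C\Lambda\log N .$$
By Cauchy–Schwarz, every signed measure $\nu$ satisfies
$$\|\nu\|_{(J)}^2\le C\Lambda\log N\,\Big\|\int\phi\,d\nu\Big\|^2.\tag{3}$$

Let $\Omega_k=\int\phi\phi^\top d\mathbb P_k$. Then $\|\Omega_k\|^2=\mathbb E\langle\phi(r),\phi(\tilde r)\rangle^2$ for independent $r,\tilde r\sim\mathbb P_k$. Use Minkowski's inequality over the levels $j$, together with $\mathbb P_k\le\bar{\mathbb P}/\varepsilon$. This gives
$$\|\Omega_k\|\le\sum_{j\le J}4^{-j}\Big(\sum_z\frac{\mathbb P_k(Q_j=z)^2}{v_j(z)^2}\Big)^{1/2}\le\frac2\varepsilon\sum_{j\le J}4^{-j}2^{(j+1)I/2}\le S,$$
where $S:=8\varepsilon^{-1}N^{(1/2-2/I)^+}\log N$.

Let $M_*$ have rows $\int\phi^\top d\mathbb P_k$, and put $g(\cdot)=M_*^\top p^*(\cdot)$, so that $g(h_t)=\mathbb E[\phi(r_t)\mid h_t]$. The Frobenius norm is convex, and it is monotone on positive semidefinite matrices. Therefore each row of $M_*$ and each value of $g$ has squared norm at most $S$. For the same reason, the covariance matrix of $\phi(r_t)$ given $h_t$ has Frobenius norm at most $S$.

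**Step 2: the selected filter.** For $p\in\mathcal D$, define
$$\mathcal R(p)=\min_M\big\{\mathbb E\|g(h_t)-M^\top p(h_t)\|^2+\lambda\|M\|^2\big\}.$$
We show that, except with probability $\delta/N$,
$$\mathcal R(\hat p)\le64K\lambda S.\tag{4}$$

Fix $p$ and one block. Write $g_t=g(h_t)$ and $\zeta_t=\phi(r_t)-g_t$, and let $G$ have rows $g_t^\top$. The standard ridge identity, with $1$ denoting the identity matrix, is
$$R_p:=\operatorname{tr}G^\top(1-\Pi)G=\min_M\{\|G-YM\|^2+\rho\|M\|^2\}.$$
Expanding the statistic gives $U_p=Z-R_p+E_p$. Here $Z=\|G\|^2+2\sum_t\langle g_t,\zeta_t\rangle$ does not depend on $p$, and
$$E_p=-\sum_t\Pi_{tt}\|g_t\|^2-2\sum_t\Pi_{tt}\langle g_t,\zeta_t\rangle-2\sum_t\langle((1-\Pi)G)_t,\zeta_t\rangle+\sum_{t\ne t'}\Pi_{tt'}\langle\zeta_t,\zeta_{t'}\rangle .$$
Given the windows, the $\zeta_t$ are independent and centered. Moreover, $0\preceq\Pi\preceq1$ and $\|\Pi\|^2\le\operatorname{tr}\Pi\le K$. By Step 1, the four terms have conditional $L^2$ norms at most
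$$KS,\qquad 2\sqrt K\,S,\qquad 2\sqrt{SR_p},\qquad \sqrt{2K}\,S .$$

Put $\Gamma=K\rho S$, and note that $\rho>125$. Each of the following holds with probability at least $0.99$.

(a) $|E_p|\le R_p/2+2\Gamma$. Indeed, Markov's inequality for $E_p^2$ gives $|E_p|\le50KS+20\sqrt{SR_p}\le R_p/2+250KS$.

(b) $|E_{p^\circ}|\le R_{p^\circ}/2+2\Gamma$, for the same reason.

(c) $R_{p^\circ}\le2\Gamma$. Taking $M=M_*$ gives $R_{p^\circ}\le S\sum_t\|p^\circ(h_t)-p^*(h_t)\|_1^2+\Gamma$. The sum has mean at most $1$ by Lemma 1(c), so Markov's inequality applies.

(d) $R_p\ge b\mathcal R(p)/2-\Gamma$. Apply Lemma 3 to the stacked vectors $(p^*(h_t),p(h_t))\in\mathbb R^{2K}$. The failure probability is $4Ke^{-\rho/24}=0.01$. Evaluating the lower matrix inequality at the stacked matrix $(M_*;-M)$ gives, for every $M$,
$$\|G-YM\|^2+\rho\|M\|^2+\rho\|M_*\|^2\ge b\mathcal R(p)/2 .$$
Finally, $\rho\|M_*\|^2\le\Gamma$.

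When (a)–(d) all hold,
$$U_p-U_{p^\circ}\le-\tfrac12R_p+\tfrac32R_{p^\circ}+4\Gamma\le8\Gamma-b\mathcal R(p)/4 .$$
This happens independently in each block with probability at least $0.96$. By Hoeffding's inequality, it happens in a majority of blocks except with probability $e^{-B/3}$. A union bound shows that, except with probability $|\mathcal D|e^{-B/3}\le\delta/N$,
$$\operatorname{med}(p,p^\circ)\le8\Gamma-b\mathcal R(p)/4\quad\text{for all }p\in\mathcal D .$$
Since $B$ is odd, $\operatorname{med}$ is antisymmetric. The definition of $\hat p$ now gives
$$b\mathcal R(\hat p)/4-8\Gamma\le\operatorname{med}(p^\circ,\hat p)\le\max_{\tilde p}\operatorname{med}(\tilde p,p^\circ)\le8\Gamma .$$
This proves (4).

**Step 3: the regression.** Condition on the data used by Algorithm 1. Let $\Sigma=\mathbb E\,y_ty_t^\top$ and $\mathcal E_2=\{V\succeq\frac n2(\Sigma+\lambda)\}$.

Split $\mathcal T$ into its $2\tau$ residue classes modulo $2\tau$, each of size $u$. Within one class, the intervals $[t-\tau,t]$ satisfy the condition of Lemma 1(a). Lemmas 1(a) and 3, with (2), give $\Pr(\mathcal E_2^c)\le8\tau K(\delta/N)^3\le8\delta/N^2$. Since $h$ is independent of the regression data,
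$$\mathbb E[\ell\mid\text{regression data}]=\operatorname{tr}(V^{-1}\Sigma)\le2K/n\quad\text{on }\mathcal E_2.\tag{5}$$
These two facts hold for any value of $\hat p$. The definitions also give
$$\sum_t\alpha_t^2+n\lambda\|V^{-1}y\|^2=\ell\le1/\hat N.\tag{6}$$

Now assume $\mathcal E_1$ and (4). Write $\tilde{\mathbb P}-\mathbb G(h)=\nu_1+\nu_2+\nu_3$, where
$$\nu_1=\sum_t\alpha_t(\delta_{r_t}-\mathbb P_{s_to_t}),\quad \nu_2=\sum_t\alpha_t(\mathbb P_{s_to_t}-\mathbb G(h_t)),\quad \nu_3=\sum_t\alpha_t\mathbb G(h_t)-\mathbb G(h).$$

*Return noise.* Condition further on all regimes and signals. Then $\alpha_t$ and $\hat J$ are fixed, and the $r_t$ are independent with laws $\mathbb P_{s_to_t}$. Cauchy–Schwarz over the cells of each level and (6) bound the conditional mean of $\|\nu_1\|_{(\hat J)}$ by
$$\kappa\sqrt\ell\sum_{j\le\hat J}2^{1-j}2^{(j+1)I/2}\le14\kappa\sqrt\ell\,\hat N^{1/2-1/I}\le14\kappa\hat N^{-1/I}.$$
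Replacing $r_t$ by an independent copy $\tilde r_t$ changes the seminorm by at most $2|\alpha_t|(\omega(r_t)+\omega(\tilde r_t))$. The Efron–Stein inequality thus bounds its conditional variance by $8\kappa^2\ell$. With (5),
$$\mathbb E\Big[\big\{(\|\nu_1\|_{(\hat J)}-14\kappa\hat N^{-1/I})^+\big\}^2;\ \mathcal E_2\Big]\le CK/N.\tag{7}$$

*Regime noise.* We have $\nu_2=\sum_{k,l}(y^\top V^{-1}\xi_{kl})\,\mathbb P_{kl}$, where
$$\xi_{kl}=\sum_{t\in\mathcal T}y_t\big\{\mathbb I(s_t=k,o_t=l)-\Pr(s_t=k,o_t=l\mid h_t)\big\}.$$
Since $\|\mathbb P_{kl}\|_{(J)}\le2\kappa$, Cauchy–Schwarz gives, on $\mathcal E_2$,
$$\|\nu_2\|_{(J)}^2\le\frac{8\kappa^2KL\,\ell}{n}\sum_{k,l}\|(\Sigma+\lambda)^{-1/2}\xi_{kl}\|^2 .$$
Each time $t$ contributes a centered vector to the array $((\Sigma+\lambda)^{-1/2}\xi_{kl})_{k,l}$. Its second moment is at most $\operatorname{tr}\{(\Sigma+\lambda)^{-1}\Sigma\}\le K$. By Lemma 1(a), the sum over one residue class has second moment at most $2uK$. By Minkowski's inequality, the full sum has second moment at most $(2\tau)^2\cdot2uK=4\tau nK$. With (5) and (2),
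$$\mathbb E\big[\|\nu_2\|_{(J)}^2;\ \mathcal E_2\big]\le CK^3L\tau/N\le CK^2\Lambda/N.\tag{8}$$

*Bias.* Let $M$ attain $\mathcal R(\hat p)$, and put $e(\cdot)=g(\cdot)-M^\top\hat p(\cdot)$. Since $\sum_t\alpha_ty_t=y-n\lambda V^{-1}y$,
$$\int\phi\,d\nu_3=\sum_t\alpha_te(h_t)-n\lambda M^\top V^{-1}y-e(h).$$
By Cauchy–Schwarz and (6), the squared norm of this vector is at most
$$2\ell\Big(\sum_t\|e(h_t)\|^2+n\lambda\|M\|^2\Big)+2\|e(h)\|^2 .$$
By (5), its expectation on $\mathcal E_2$ is at most $(4K+2)\mathcal R(\hat p)$. Combining this with (2), (3), and (4),
$$\mathbb E\big[\|\nu_3\|_{(J)}^2;\ \mathcal E_2\big]\le CK^2\Lambda\lambda S\log N\le C\delta\Delta^2.\tag{9}$$

The right sides of (7) and (8) are also at most $C\delta\Delta^2$, and $\|\cdot\|_{(\hat J)}\le\|\cdot\|_{(J)}$. By Markov's inequality, for $C$ large enough, the probability that $\mathcal E_2$ holds and
$$\|\tilde{\mathbb P}-\mathbb G(h)\|_{(\hat J)}\le14\kappa\hat N^{-1/I}+C\Delta\tag{10}$$
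fails is at most $\delta/4$.

**Step 4: conclusion.** Under the product law, (10) fails with probability at most $12\delta/N^2+\delta/N+\delta/4\le\delta/2$. By Lemma 1(a), it fails with probability at most $\delta$ under the true law.

Lemma 1(b) gives $\|\mathbb G(h)-\mathbb P^*\|_{(J)}\le2\kappa/N$. The image of $\mathbb P^*$ under $Q_{\hat J}$ is feasible in the last step of Algorithm 2, and it is at $\|\cdot\|_{(\hat J)}$-distance zero from $\mathbb P^*$. Hence $\|\hat{\mathbb P}-\mathbb P^*\|_{(\hat J)}\le2\|\tilde{\mathbb P}-\mathbb P^*\|_{(\hat J)}$. On the event (10), Lemma 2 yields
$$W_\infty(\hat{\mathbb P},\mathbb P^*)\le C(\hat N^{-1/I}+\Delta).$$
Since $W_m\le I^{1/m}W_\infty$, part (i) follows.

For part (ii), $\hat N<\gamma N/(50K)$ implies $\ell>50K/(\gamma N)$. By (5) and $n\ge N/10$, this has probability at most $8\delta/N^2+0.4\gamma\le\gamma/2$ under the product law. Lemma 1(a) completes the proof. ∎

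## Appendix C. Proof of Theorem 2

The proof is a hypercube argument in which only a fraction of the returns can be attributed to a regime. Let
$$R=\lfloor K/4\rfloor,\qquad D=\lceil2\gamma N/R\rceil,\qquad d=\sigma I^{1/m}(2D)^{-1/I}/\mathrm e .$$
Since $R\ge K/7$ and $\gamma N\ge K$, we have $2D\le42\gamma N/K$. As $I\ge3$, it follows that $d/16$ is at least the threshold in the theorem.

**Return laws.** An $\ell_m$ ball of radius $d$ lies in an $\ell_1$ ball of radius $dI^{1-1/m}$. Its volume is therefore at most $(2\mathrm e\,dI^{-1/m})^I$. A maximal $d$-separated subset of $[-\sigma,\sigma]^I$ thus has at least $2D$ points. Label $2D$ of them $z_a^{\pm}$ for $a\in[D]$.

Let $\mu_0$ be uniform on these points. For $\beta\in\{\pm1\}^D$, let $\mu_\beta$ be uniform on $\{z_a^{\beta_a}:a\in[D]\}$. Then $(\mu_\beta+\mu_{-\beta})/2=\mu_0$.

**Markets.** Fix $\beta^1,\dots,\beta^R\in\{\pm1\}^D$. A regime has a type, either *announcing* or *silent*, and a label $(i,c)\in[R]\times\{\pm1\}$. The types are independent fair coin flips. Each label is a fresh uniform draw, with one exception: a silent period that follows an announcing period copies the previous label with probability $1/2$. The stationary law is uniform.

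Signals and returns are independent given the regime:

- An announcing regime emits its label with probability $\gamma$ and a neutral signal otherwise. Its return law is $\mu_0$.
- A silent regime with label $(i,c)$ emits a blank signal. Its return law is $\mu_{c\beta^i}$.

This uses $2R+2\le L$ signals and $4R$ regimes, with transition probabilities at least $1/(8R)$. To reach exactly $K$ regimes, split $K-4R\le3$ of them into two equally likely copies. All transition probabilities remain at least $1/(4K)$, so Assumptions 1 and 2 hold.

The signals are i.i.d., and their law does not depend on the $\beta^i$. They reveal the types, and each announcing label affects only its own signal and at most one return. Given the signals, the returns are therefore independent. The law of $r_t$ is $(\mu_0+\mu_{c\beta^i})/2$ if $o_{t-1}=(i,c)$ and $o_t$ is blank, and it is $\mu_0$ otherwise. If $o_N=(i,c)$, then
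$$\mathbb P^*=\tfrac34\mu_0+\tfrac14\mu_{c\beta^i}.$$

**Averaging over markets.** Draw all the signs $\beta^i_a$ independently and uniformly. Let $F$ be the event that $o_N$ is a label $(i,c)$ and that at most $D/2$ earlier signals are labels with the same index $i$. The last signal is a label with probability $\gamma/2$. Given it, the expected number of such earlier signals is at most $\gamma N/(2R)\le D/4$. Markov's inequality gives $\Pr(F)\ge\gamma/4$.

The likelihood factor of a return depends on $\beta^i$ only if the preceding signal has index $i$. It then involves only the coordinate of the pair $z_a^\pm$ in which the return falls. On $F$, the likelihood is therefore free of $\beta^i_a$ for all $a$ in a data-determined set $\mathcal A$ with $|\mathcal A|\ge D/2$. Given the data, these signs are independent and uniform.

Let $\chi(r)=(d/2-\|r\|_m)^+$ and
$$f(r)=\sum_{a\in\mathcal A}\big\{\chi(r-z_a^{c\beta_a^i})-\chi(r-z_a^{-c\beta_a^i})\big\}.$$
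The bumps are positive on disjoint balls, so $f$ is 1-Lipschitz. We have $\int f\,d\mathbb P^*=|\mathcal A|d/(8D)\ge d/16$. Given the data, $\int f\,d\hat{\mathbb P}$ is symmetric about zero. Hence, on $F$, the conditional probability that $W_m(\hat{\mathbb P},\mathbb P^*)\ge d/16$ is at least $1/2$.

The coverage requirement now gives
$$\delta\ge\tfrac12\Pr\big(F\cap\{\hat\theta<d/16\}\big)\ge\tfrac12\big\{\gamma/4-\Pr(\hat\theta\ge d/16)\big\}.$$
Thus $\Pr(\hat\theta\ge d/16)\ge\gamma/4-2\delta\ge\gamma/8$ on average over the markets, and so in at least one of them. ∎

## References

Abraham K, Gassiat E, Naulet Z (2023) Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

Cappé O, Moulines E, Rydén T (2005) *Inference in Hidden Markov Models* (Springer, New York).

De Castro Y, Gassiat E, Le Corff S (2017) Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Trans. Inform. Theory* 63(8):4758–4777.

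Diakonikolas I, Kane DM (2016) A new approach for testing properties of discrete distributions. *Proc. 57th IEEE Sympos. Foundations Comput. Sci.*, 685–694.

Esfahani PM, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Programming* 171(1–2):115–166.

Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162(3):707–738.

Gao R (2023) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.* 71(6):2291–2306.

Han Y, Jiang T, Wu Y (2024) Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

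Keehan DST, Anderson EJ, Wiesemann W (2025) Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566.

Lecué G, Lerasle M (2020) Robust machine learning by median-of-means: Theory and practice. *Ann. Statist.* 48(2):906–931.

Lember J, Koloydenko A (2008) The adjusted Viterbi training for hidden Markov models. *Bernoulli* 14(1):180–206.

Li M, Sutter T, Kuhn D (2021) Distributionally robust optimization with Markovian data. *Proc. 38th Internat. Conf. Machine Learning*, PMLR 139:6493–6503.

Pun CS, Wang T, Yan Z (2023) Data-driven distributionally robust CVaR portfolio optimization under a regime-switching ambiguity set. *Manufacturing Service Oper. Management* 25(5):1779–1795.

Robins J, van der Vaart A (2006) Adaptive nonparametric confidence sets. *Ann. Statist.* 34(1):229–253.

Singh S, Póczos B (2018) Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

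Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4):389–434.
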